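\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sdp}{\phi_{\mathrm{sdp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Local Minima Certify Robustness: Sharp Width-Independent Ranks\\
for Nonconvex Semidefinite Relaxations of ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
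\maketitle

\begin{abstract}
Semidefinite programming (SDP) gives strong robustness certificates for ReLU
networks, and a rank-$r$ factorization makes it affordable. The factorized
problem is nonconvex, however. Chiu and Zhang proved that its Lagrange
multipliers form a certificate if the point found is globally optimal,
satisfies a constraint qualification, and has $r$ at least the rank of the SDP
solution. In this paper, we show that a local solution at a much smaller rank
loses only a small fraction of the radius. For a network with $L$ hidden layers,
the multipliers of any second-order point can be rescaled in closed form to
certify the SDP bound on a $1-O(\min\{L^2/d,\,L/d^{2/3}\})$ fraction of the
radius. Here $d=r-1-s$, and $s$ counts the neurons at the corner of the ReLU.
There is no other dependence on the widths or the weights. For $s=0$ and
$L\ge3$, we construct local minima showing that both regimes are sharp up to an
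absolute constant. With $s=r$, no fraction can be guaranteed. We also give a
smoothed formulation that needs no assumption on corners. Each of its local
minima is a valid bound on a $1-\epsilon$ fraction of the $\ell_2$ radius, at
rank $O(L^3\epsilon^{-2}\log n)$ for $n$ neurons.
\end{abstract}

\section{Introduction}

A neural network that withstands every attack tried so far may still fail
against the next one. To rule this out, one needs a \emph{certificate}: a proven
lower bound on the classification margin over a whole ball of inputs. Linear
programming relaxations supply such bounds cheaply, but their tightness is
limited \citep{salman}. The semidefinite programming (SDP) relaxation of
Raghunathan, Steinhardt and Liang \citep{rsl} is often much tighter, at the price
of about $n^2$ variables for $n$ neurons.

Chiu and Zhang \citep{cz} reduced this price to $nr$ variables by restricting
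the SDP to rank $r$ and applying a local solver. Their main theorem says that the
multipliers of the solver certify the SDP bound under three hypotheses. The point
must be globally optimal. The rank must be at least the largest rank $r^\star$ of
an SDP solution. Finally, a nonzero preactivation constraint qualification (NPCQ)
must hold. If the certificate fails, their method adds a column and starts again.

The difficulty is that nothing keeps the final rank small. They observe
$r\le10$ in experiments, but the available theory asks for a rank of order
$\sqrt n$, and even then it covers only generic costs. It is therefore natural to
ask what a local minimum proves when the rank is held fixed and the network is
arbitrarily wide.

\paragraph{Contributions}
We answer this question up to an absolute constant. Our main result
(Theorem~\ref{thm:main}) concerns the factorized problem of \citep{cz}, without
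modification. It turns a second-order point into an exact dual certificate for a
slightly smaller ball. It does not need global optimality, the condition
$r\ge r^\star$, a trace bound, or generic data. Under NPCQ, it shows that
\emph{every} local minimum certifies the SDP bound on a $1-\epsilon$ fraction of
the radius once the rank is of order
\begin{equation}\label{eq:rank}
\min\bigl\{L^2/\epsilon,\ (L/\epsilon)^{3/2}\bigr\},
\end{equation}
where $L$ is the number of hidden layers. This order is also necessary for
$L\ge3$ (Theorem~\ref{thm:lower}). Below it, the value of a local minimum can be
undercut by an actual attack inside the smaller ball.

The main theorem does not itself assume NPCQ. Instead, it charges one column for
each neuron at the corner of the ReLU, and such a charge is unavoidable
(Proposition~\ref{prop:corner}). To remove it, we propose a smoothed problem in
the same $nr$ variables. For every network, all local minima of this problem are
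valid bounds on a $1-\epsilon$ fraction of the $\ell_2$ radius, at a rank
logarithmic in $n$ (Theorem~\ref{thm:smooth}).

\paragraph{Related work}
The factorization is due to Burer and Monteiro \citep{bm}, and its guarantees
are either exact or approximate. The general exact guarantees need a rank of
order the square root of the number of constraints, together with a generic or
perturbed cost \citep{bvb,cif,cm}. Neither requirement can be dropped in general
\citep{ww,osv}. Smaller ranks suffice under extra structure, such as bounded
rank-width \citep{wu}. For neural networks, Zhang, Papalia, Everett and Rosen
\citep{dnn} recently extended the approach of \citep{cz} to a tighter relaxation
whose multipliers are not unique. Their procedure also certifies global optima.

The approximate guarantees are closest to ours. Mei, Misiakiewicz, Montanari and
Oliveira \citep{mmmo} proved that local optima of the rank-$r$ MaxCut and
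synchronization problems have relative gap $O(1/r)$. Liu, Ma and Zhang
\citep{lmz} extended this to polyhedral constraints on the diagonal and interval
constraints on individual off-diagonal entries. We borrow their idea of testing
curvature along random directions with a local subspace projected out. Their
theorems do not cover the ReLU constraint, which ties a neuron to the entire
preceding layer. Here, the correction made at one neuron disturbs all later
layers, and this propagation produces the two regimes in \eqref{eq:rank}.

Several other ingredients have precedents. Our rescaling uses the incremental
sector inequality of the ReLU, which underlies SDP bounds on Lipschitz constants
\citep{lip}. Our bound on propagation adapts the power inequality for the
numerical radius \citep{pearcy}. The antipodal basis vectors in our examples
follow \citep{osv}. The smoothed problem combines the softplus function
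\citep{chen} with Gaussian rank reduction, as in \citep{syz}.

\section{Background}

\paragraph{Notations}
We write $U_i$ for the $i$-th row of a matrix $U$, regarded as a vector, and
$\e_i$ for a canonical basis vector. The first basis vector of $\R^r$ is denoted
$e$. Unmarked norms are Euclidean, and logarithms are natural.

Consider a network with an input layer $0$ and hidden layers $1,\dots,L$. Stack
its $n$ neurons into $x\in\R^n$, and let $k(i)$ be the layer of neuron $i$.
Collect the weights into $W\in\R^{n\times n}$, where $W_{ij}=0$ unless
$k(i)=k(j)+1$. Collect the biases into $b\in\R^n$, which is zero on the inputs.
Up to an additive constant, the margin against a given class is $w^Tx$, with $w$
supported on layer $L$. Partition the inputs into groups $G$. The attack problem
at radius $\rho>0$ around $\hat x$ is
\begin{equation}\tag{A}
\phi(\rho)=\min_x\ w^Tx\quad\text{s.t.}\quad
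x_i=\max\{0,(Wx+b)_i\},\qquad \sum_{j\in G}(x_j-\hat x_j)^2\le\rho^2,
\end{equation}
for all hidden $i$ and all $G$. A single group gives the $\ell_2$ attack, and
singleton groups give the $\ell_\infty$ attack.

The rank-$r$ relaxation replaces each neuron by a vector in $\R^r$. For
$U=[u,V]\in\R^{n\times r}$ with first column $u$, put
\[
P=WU+be^T,\qquad \bar U=U-P,\qquad \bar u=u-Wu-b .
\]
With multipliers shown on the right, the relaxation reads
\begin{equation}\tag{BM-$r$}\label{eq:bm}
\begin{aligned}
\min_U\quad& f(U)=w^Tu\\
\text{s.t.}\quad& g_G(U)=\textstyle\sum_{j\in G}\|U_j-\hat x_je\|^2\le\rho^2,
&\qquad&(\mu_G)\\
&u_i\ge0,\qquad \bar u_i\ge0,&&(y_{i,1},y_{i,2})\\
&h_i(U)=\ip{U_i}{\bar U_i}=0,&&(z_i)
\end{aligned}
\end{equation}
for all $G$ and all hidden $i$. This is the problem of \citep{cz}, with the
homogenizing variable fixed to one. We omit their trace bound, which they take to
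be inactive. At $r=1$ the problem is (A). Its least value over all $r$ is the SDP
value $\sdp(\rho)\le\phi(\rho)$.

The Lagrangian is
\[
\Lag_\rho(U)=f(U)+\sum_G\mu_G\,(g_G(U)-\rho^2)
+\sum_{i\text{ hidden}}\bigl(z_ih_i(U)-y_{i,1}u_i-y_{i,2}\bar u_i\bigr).
\]
Set $z_j=\mu_G$ for each input $j\in G$. The quadratic part of $\Lag_\rho$ is
then
\[
Q=D-N,\qquad D(\Xi)=\sum_iz_i\|\Xi_i\|^2,\qquad
N(\Xi)=\sum_iz_i\ip{\Xi_i}{(W\Xi)_i},
\]
where $\Xi$ may have any number of columns.

We say that multipliers with $\mu,y\ge0$ \emph{certify the value $v$ at radius
$\rho$} if $\Lag_\rho(x)\ge v$ for all $x\in\R^n$. This is dual feasibility for
the SDP. It forces $Q\succeq0$, so every feasible $U$ of every rank satisfies
$f(U)\ge\Lag_\rho(U)=\Lag_\rho(u)+Q(V)\ge v$. Hence $\sdp(\rho)\ge v$.

\begin{definition}[Second-order point]
A feasible $U$ with multipliers $(\mu,y,z)$ is a \emph{first-order point} if
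$\mu,y\ge0$, complementary slackness holds, and $\nabla\Lag_\rho(U)=0$. A
direction is \emph{tangent} if it is orthogonal to the gradients of all active
constraints, including the equalities. A first-order point is a
\emph{second-order point} if $Q(\dot U)\ge0$ for every tangent $\dot U$. A hidden
neuron is a \emph{corner} if $u_i=\bar u_i=0$.
\end{definition}

The constraint qualification of Chiu and Zhang is
\begin{equation}\tag{NPCQ}\label{eq:npcq}
(Wu+b)_i\ne0\quad\text{and}\quad (WV)_i\ne0\qquad\text{for all hidden }i .
\end{equation}
Its first half excludes corners. For the $\ell_2$ attack, they prove that
\eqref{eq:npcq} makes the gradients of the active constraints linearly
independent. A local minimum that satisfies \eqref{eq:npcq} is therefore a
second-order point \citep[Theorems 12.1 and 12.5]{nw}. Their main theorem
\citep[Theorem 4.3]{cz} says that if this minimum is global and $r\ge r^\star$,
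then its multipliers certify $f(U)$ at radius $\rho$.

\section{Certification by rescaling the multipliers}

The multipliers of a first-order point certify $f(U)$ at radius $\rho$ exactly
when $N\le D$. When this fails, the bound of \citep{cz} subtracts the size of the
most negative eigenvalue of the dual slack matrix, multiplied by a bound on the
squared norm of all activations. We propose to shrink the radius instead. The
form $N$ couples only consecutive layers, so geometric weights on the layers
strengthen $D$ relative to $N$. The ball constraint then pays for the change.

\begin{proposition}[Rescaled certificate]\label{prop:rescale}
Let $(U,\mu,y,z)$ be a first-order point of \eqref{eq:bm}. Suppose that
$N\le\lambda D$ for some $\lambda\ge1$ with $\theta=2\lambda^{-2L}-1>0$. Then the
multipliers
\begin{equation}\label{eq:rescale}
\begin{gathered}
\tilde\mu_G=\mu_G/\theta,\qquad \tilde z_i=\lambda^{2(L-k(i))}z_i,\\
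\tilde y_{i,1}=y_{i,1}+(\tilde z_i-z_i)\bar u_i,\qquad
\tilde y_{i,2}=y_{i,2}+(\tilde z_i-z_i)u_i,
\end{gathered}
\end{equation}
where $i$ ranges over the hidden neurons, certify $f(U)$ at radius $\theta\rho$.
\end{proposition}

At $\lambda=1$, nothing is rescaled, and we recover the certificate of
\citep{cz}. Our main result is that the second-order condition alone forces
$\lambda$ to be close to one. Define
\[
\Delta(L,d)=\min\Bigl\{\frac{L^2}{d},\ \frac{L}{d^{2/3}}\Bigr\}.
\]

\begin{theorem}[Second-order points certify]\label{thm:main}
Let $(U,\mu,y,z)$ be a second-order point of \eqref{eq:bm} with $s$ corners.
Suppose that $d=r-1-s$ is positive and that $\Delta=\Delta(L,d)<1/700$. Then
$N\le\lambda D$ for $\lambda=1+166\Delta/L$. Consequently, the multipliers
\eqref{eq:rescale} certify $f(U)$ at radius $\theta\rho$, where
$\theta\ge1-700\Delta$, and
\[
\sdp(\rho)\ \le\ f(U)\ \le\ \sdp(\theta\rho)\ \le\ \phi(\theta\rho).
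\]
\end{theorem}

Thus, whenever the full SDP proves robustness at radius $\rho$, the second-order
point proves it at radius $\theta\rho$. In the setting of \citep{cz}, the theorem
takes the following form.

\begin{corollary}[Width-independent rank]\label{cor:rank}
Consider the $\ell_2$ attack. Let $0<\epsilon<1$ and
\[
r\ge1+\min\{700L^2/\epsilon,\ (700L/\epsilon)^{3/2}\}.
\]
Every local minimum $U$ of \eqref{eq:bm} that satisfies \eqref{eq:npcq} has
$f(U)\le\sdp((1-\epsilon)\rho)$. Moreover,
$f(U)-\sdp(\rho)\le2\epsilon\,[\phi(0)-\sdp(\rho)]$, where $\phi(0)$ is the
margin at $\hat x$.
\end{corollary}

In practice, one should use the least admissible $\lambda$ in place of its
worst-case bound. Under the hypotheses of the theorem, $N$ and $D$ depend only on
the neurons with $z_i>0$ (Lemma~\ref{lem:layer}). Restrict to these neurons, and
let $Z$ be the diagonal matrix of their multipliers. The procedure then has three
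steps.
\begin{enumerate}
\item Find a second-order point of \eqref{eq:bm}, together with its multipliers.
\item Let $\lambda$ be the larger of $1$ and the top eigenvalue of the symmetric
part of $Z^{1/2}WZ^{-1/2}$.
\item Report the bound $f(U)$ at radius $(2\lambda^{-2L}-1)\rho$, with the
certificate \eqref{eq:rescale}.
\end{enumerate}

\section{Tightness of the rank bound}

The exponent $2/3$ might look like a by-product of the proof. The next theorem
shows that it is the true rate. No other way of converting $f(U)$ into a
certificate can improve it, because the obstruction is an actual attack.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $L\ge3$ and $r\ge2$, there is an $\ell_2$ attack problem with $L$
hidden layers of width at most $4r$, and a local minimum $U$ of \eqref{eq:bm}
that satisfies \eqref{eq:npcq}, such that
\[
\phi(\theta\rho)<f(U)\qquad\text{for}\quad
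\theta=\exp\bigl(-\Delta(L,r-1)/20000\bigr).
\]
\end{theorem}

For $\epsilon\le1/2$, the guarantee $f(U)\le\phi((1-\epsilon)\rho)$ therefore
requires $\Delta(L,r-1)\le40000\epsilon$. This gives the order
\eqref{eq:rank}.

The network in the proof has a main channel that amplifies a perturbation
slightly at each layer. This channel also leaks into a set of side neurons. A
true attack leaves the side neurons switched off. Near $U$, however, the
constraints force them to accumulate part of the leak, and this costs more than
the amplification gains.

The count of corners in Theorem~\ref{thm:main} cannot be dropped either.

\begin{proposition}[Corners consume rank]\label{prop:corner}
For every $r\ge2$ and $\theta\in(0,1)$, there is an $\ell_2$ attack problem with
two hidden layers and $8r+1$ neurons that has the following property. Some local
minimum $U$ of \eqref{eq:bm} is a second-order point with exactly $r$ corners,
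and $\phi(\theta\rho)<f(U)$.
\end{proposition}

\section{Removing the corners by smoothing}

By Proposition~\ref{prop:corner}, a guarantee for all local minima of
\eqref{eq:bm} would need a rank linear in $n$. We avoid this by changing the
formulation. The idea is to allow $h_i>0$, and to charge the ball constraint for
the extra radius that would repair the violation.

Consider the $\ell_2$ attack, and write $g$ for its single ball function. For a
hidden neuron $i$, let $a_i$ be the largest product of absolute weights along a
path from an input to $i$. One forward pass computes these numbers. A neuron with
$a_i=0$ is constant and can be absorbed into the biases, so we take $a_i>0$. Let
$\Pa\le n^{L+1}$ be the number of paths from an input to a hidden neuron. For a
parameter $q>0$, define
\[
\psi(h,C)=\frac Cq\log\bigl(1+\exp(qh/C)\bigr),\qquad
C_i(U)=\|(WV)_i\|^2+\frac{\rho^2a_i^2}{n}.
\]
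The smoothed relaxation is
\begin{equation}\tag{SBM-$r$}\label{eq:sbm}
\min_{U\in\R^{n\times r}} f(U)\quad\text{s.t.}\quad u_i\ge0,\quad\bar u_i\ge0,\quad
\Phi(U)=g(U)+\sum_i\frac{4}{a_i^2}\,\psi\bigl(h_i(U),C_i(U)\bigr)\le\rho^2,
\end{equation}
where $i$ ranges over the hidden neurons. It has a single nonlinear constraint,
which is smooth. For $q\ge3$, the activations at $\hat x$ together with $V=0$
give a feasible point.

\begin{theorem}[Unconditional guarantee]\label{thm:smooth}
Let $0<\epsilon<1$, $q=200L\epsilon^{-1}\log(2\Pa)$, and
\[
r\ge1+10^4L^2\epsilon^{-2}\log(2\Pa).
\]
Then every local minimum $U$ of \eqref{eq:sbm} satisfies
\[
\sdp(\rho)\le f(U)\le\sdp((1-\epsilon)\rho)\le\phi((1-\epsilon)\rho).
\]
\end{theorem}

The proof constructs an escape path from every feasible point of larger value.
In contrast to the escape path of \citep[Theorem 4.4]{cz}, it needs neither a
constraint qualification nor an additional column.

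\section{Conclusion}

We determined, up to an absolute constant, the rank at which all local minima
that satisfy NPCQ certify a given fraction of the SDP radius. This rank depends
only on the depth and on the fraction. Corners break the guarantee, and smoothing
restores it at a logarithmic rank.

Our results describe the optimization landscape, and we do not bound the running
time of any solver. The constants are too large to account for the ranks
$r\le10$ seen in \citep{cz}, although Proposition~\ref{prop:rescale} can be used
at any rank. We have not treated the variant with preactivation bounds, and we do
not know whether the rank in Theorem~\ref{thm:smooth} is optimal.

\begin{thebibliography}{99}\small
\bibitem{bvb} N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic
guarantees for Burer--Monteiro factorizations of smooth semidefinite programs.
\emph{Comm. Pure Appl. Math.}, 2020.
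\bibitem{bm} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm
for solving semidefinite programs via low-rank factorization. \emph{Math.
Program.}, 2003.
\bibitem{chen} C. Chen and O. L. Mangasarian. A class of smoothing functions for
nonlinear and mixed complementarity problems. \emph{Comput. Optim. Appl.}, 1996.
\bibitem{cz} H.-M. Chiu and R. Y. Zhang. Tight certification of adversarially
trained neural networks via nonconvex low-rank semidefinite relaxations.
\emph{ICML}, 2023. arXiv:2211.17244.
\bibitem{cif} D. Cifuentes. On the Burer--Monteiro method for general
semidefinite programs. arXiv:1904.07147.
\bibitem{cm} D. Cifuentes and A. Moitra. Polynomial time guarantees for the
Burer--Monteiro method. arXiv:1912.01745.
\bibitem{lip} M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas.
Efficient and accurate estimation of Lipschitz constants for deep neural
networks. \emph{NeurIPS}, 2019.
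\bibitem{lmz} Z. Liu, B. Ma, and J. Zhang. The Grothendieck landscape for a class
of SDPs. arXiv:2612.40367.
\bibitem{mmmo} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving
SDPs for synchronization and MaxCut problems via the Grothendieck inequality.
\emph{COLT}, 2017.
\bibitem{nw} J. Nocedal and S. J. Wright. \emph{Numerical Optimization}, 2nd
edition. Springer, 2006.
\bibitem{osv} L. O'Carroll, V. Srinivas, and A. Vijayaraghavan. The
Burer--Monteiro SDP method can fail even above the Barvinok--Pataki bound.
\emph{NeurIPS}, 2022.
\bibitem{pearcy} C. Pearcy. An elementary proof of the power inequality for the
numerical radius. \emph{Michigan Math. J.}, 1966.
\bibitem{rsl} A. Raghunathan, J. Steinhardt, and P. Liang. Semidefinite
relaxations for certifying robustness to adversarial examples. \emph{NeurIPS},
2018.
\bibitem{salman} H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A
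convex relaxation barrier to tight robustness verification of neural networks.
\emph{NeurIPS}, 2019.
\bibitem{syz} A. M.-C. So, Y. Ye, and J. Zhang. A unified theorem on SDP rank
reduction. \emph{Math. Oper. Res.}, 2008.
\bibitem{ww} I. Waldspurger and A. Waters. Rank optimality for the
Burer--Monteiro factorization. \emph{SIAM J. Optim.}, 2020.
\bibitem{wu} H. Wu. Simple cuts, simple landscape: dimension-free rank bounds for
Burer--Monteiro factorizations via rank-width. arXiv:2610.40872.
\bibitem{dnn} H. J. Zhang, A. Papalia, M. Everett, and D. M. Rosen.
$(\mathrm{DNN})^2$: doubly non-negative relaxations for deep neural networks.
arXiv:2608.24743.
\end{thebibliography}

\appendix

\section{Proof of the Main Results}

\subsection{Proof of Proposition~\ref{prop:rescale}: the rescaled certificate}

Testing $N\le\lambda D$ on basis vectors gives $z\ge0$, so
$\tilde\mu,\tilde y\ge0$. Let $Q_\lambda$ be the form $Q$ with every $z_i$,
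including those of the inputs, multiplied by $\lambda^{2(L-k(i))}$. With
$\Xi'_i=\lambda^{L-k(i)}\Xi_i$, we have
\[
Q_\lambda(\Xi)=D(\Xi')-N(\Xi')/\lambda\ge0 .
\]
Fix $x\in\R^n$, and put $\bar x=x-Wx-b$ and $\Xi=xe^T-U$. The Lagrangian is
quadratic, is stationary at $U$, and equals $f(U)$ there. Therefore
$\Lag_\rho(x)=\Lag_\rho(xe^T)=f(U)+Q(\Xi)$. For hidden $i$, the constraint
$h_i(U)=0$ gives
\[
\ip{\Xi_i}{(\Xi-W\Xi)_i}=\ip{x_ie-U_i}{\bar x_ie-\bar U_i}
=x_i\bar x_i-\bar u_ix_i-u_i\bar x_i .
\]
Passing to \eqref{eq:rescale} adds exactly $\tilde z_i-z_i$ times this expression
to the Lagrangian. Write $t_G^2=g_G(x)$, and let $\Xi_G$ consist of the rows in
$G$. The new Lagrangian is then
\[
\tilde\Lag_{\theta\rho}(x)=f(U)+Q_\lambda(\Xi)+\sum_G\mu_G\Bigl[
\frac{t_G^2-\theta^2\rho^2}{\theta}-(t_G^2-\rho^2)
-(\lambda^{2L}-1)\|\Xi_G\|^2\Bigr].
\]
The first two terms in the bracket sum to $(1-\theta)(t_G^2/\theta+\rho^2)$. For
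the third, we have $\lambda^{2L}-1=(1-\theta)/(1+\theta)$ and
$\|\Xi_G\|^2\le(t_G+\rho)^2\le(1+\theta)(t_G^2/\theta+\rho^2)$. Every bracket is
thus nonnegative, and $\tilde\Lag_{\theta\rho}(x)\ge f(U)$. \qed

\subsection{Random tangent directions}

Fix a second-order point with $d=r-1-s\ge18$. Let $F_i$ be the orthogonal
projector onto $\spn\{e,U_i,\bar U_i\}$. For hidden $i$, let $\Pi_i$ be the
orthogonal projector onto $\spn\{e,U_i\}$ if $\bar u_i=0$, and onto $\spn\{U_i\}$
otherwise. In both cases $\Pi_iU_i=U_i$ and $\Pi_i\bar U_i=0$. For inputs, let
$\Pi_i=0$. Given $\xi\in\R^n$ and $\gamma\in e^\perp$, define $\dot U$ layer by
layer through
\begin{equation}\label{eq:dir}
\dot U_i=\Pi_i(W\dot U)_i+\zeta_i,\qquad \zeta_i=\xi_i(I-F_i)\gamma .
\end{equation}
It follows that $(\dot U-W\dot U)_i=\zeta_i-(I-\Pi_i)(W\dot U)_i$. We check the
constraints in turn.
\begin{itemize}
\item For an input $j$, the vector $\dot U_j=\zeta_j$ is orthogonal to
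$U_j-\hat x_je$.
\item For hidden $i$, we have $\dot U_i\perp\bar U_i$ and
$(\dot U-W\dot U)_i\perp U_i$, so $h_i$ has zero derivative.
\item If $\bar u_i=0$, then $\Pi_ie=e$, so $(\dot U-W\dot U)_i\perp e$.
\item If $u_i=0<\bar u_i$, then $\Pi_ie=0$, so $\dot U_i\perp e$.
\end{itemize}
Hence $\dot U$ is tangent as soon as $\ip{e}{\dot U_i}=0$ at each corner. For
fixed $\xi$, these are $s$ linear conditions on $\gamma$. We take $\gamma$ to be
a standard Gaussian vector on a $d$-dimensional subspace of $e^\perp$ on which
they hold. Since $\gamma\perp e$, counting dimensions gives
\[
\E\|\gamma\|^2=d,\qquad \E\|F_i\gamma\|^2\le2,\qquad\E\|\Pi_i\gamma\|^2\le1 .
\]
Moreover, $\Pi_i\zeta_i=0$, so the second-order condition becomes
\begin{equation}\label{eq:soc}
0\le\E\,Q(\dot U)=\sum_iz_i\,\E\ip{\zeta_i}{\zeta_i-(W\dot U)_i}.
\end{equation}
We apply this first to one neuron, then to one layer of weights, and then to
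several layers.

\begin{lemma}[Single neuron]
We have $z_i\ge0$ for all $i$.
\end{lemma}
\begin{proof}
For $\xi=\e_i$, we have $(W\dot U)_i=0$. Then \eqref{eq:soc} reads
$z_i\,\E\|(I-F_i)\gamma\|^2\ge0$, and the expectation is at least $d-2$.
\end{proof}

For families $\alpha=(\alpha_i)$ and $\beta=(\beta_i)$ in a Hilbert space, define
\[
\|\alpha\|_z^2=\sum_iz_i\|\alpha_i\|^2,\qquad
B(\alpha,\beta)=\sum_{i,j}z_iW_{ij}\ip{\alpha_i}{\beta_j}.
\]
Random vectors carry the inner product $\E\ip{\cdot}{\cdot}$. Norm bounds on $B$,
and inequalities between $N$ and $D$, pass from scalar families to such families
by expansion in an orthonormal basis.

Write $\dot U_j=\xi_j\gamma+\eta_j$. The correction
$\eta_j=\Pi_j(W\dot U)_j-\xi_jF_j\gamma$ lies in the range of $F_j$. Therefore
\[
\E\ip{\zeta_i}{\dot U_j}=d\,\xi_i\xi_j-\xi_i\xi_j\E\|F_i\gamma\|^2
+\xi_i\E\ip{F_j\gamma}{\eta_j}-\E\ip{\xi_iF_i\gamma}{\eta_j}.
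\]
We substitute this into \eqref{eq:soc} and use $\E\|\zeta_i\|^2\le d\xi_i^2$ to
obtain
\begin{equation}\label{eq:key}
d\,N(\xi)\le d\,D(\xi)+B(\xi',\xi)-B(\xi,\eta')+B(\xi'',\eta).
\end{equation}
Here $\xi'_i=\xi_i\E\|F_i\gamma\|^2$, $\eta'_j=\E\ip{F_j\gamma}{\eta_j}$ and
$\xi''_i=\xi_iF_i\gamma$. These families satisfy
\begin{equation}\label{eq:sizes}
|\xi'_i|\le2|\xi_i|,\qquad|\eta'_j|\le\sqrt2\,\|\eta_j\|,\qquad
\|\xi''_i\|\le\sqrt2\,|\xi_i| .
\end{equation}

\begin{lemma}[Single layer]\label{lem:layer}
We have $|B(\alpha,\beta)|\le3\|\alpha\|_z\|\beta\|_z$, and hence
$\|W\beta\|_z\le3\|\beta\|_z$.
\end{lemma}
\begin{proof}
Fix a layer $k\ge1$ and a number $\delta>0$. Let $M$ be the norm of the block of
$B$ between layers $k$ and $k-1$, measured with the positive weights
$z_i+\delta$. Choose $\xi$ supported on these two layers, with unit weighted norm
on each, so that $N(\xi)=M$. Then $D(\xi)\le2$.

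The correction $\eta$ vanishes before layer $k-1$, and equals $-\xi_jF_j\gamma$
on that layer. By \eqref{eq:sizes}, each of the three $B$ terms in \eqref{eq:key}
has size at most $2M$. Thus $dM\le2d+6M$, and $M\le3$ because $d\ge18$. Now let
$\delta\to0$, and sum over the layers by Cauchy--Schwarz. The second claim is the
case $\alpha=W\beta$.
\end{proof}

This lemma alone would allow $\eta$ to grow by a factor of three per layer. The
next proof uses the inequality on a shorter window to exclude such growth.

\begin{lemma}[Multiple layers]\label{lem:window}
Let $m\ge1$ be an integer with $d\ge240m^2$, and put $\lambda=1+160m/d$. Then
$N(\xi)\le\lambda D(\xi)$ for every $\xi$ supported on at most $m+1$ consecutive
layers.
\end{lemma}
\begin{proof}
Note that $\lambda^m\le\exp(2/3)\le2$. We fix $m$ and use induction on the number
of layers in the support. For one layer, $N(\xi)=0$. Now let $\xi$ be supported
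on layers $k_0,\dots,k_1$, where $k_1-k_0\le m$, and assume the claim on the
window $J=\{k_0,\dots,k_1-1\}$. For families supported on $J$, define
$(T\alpha)_i=\Pi_i(W\alpha)_i$ if $k(i)\in J$, and $(T\alpha)_i=0$ otherwise.
Then $T^m=0$.

We claim that $\|T^j\alpha\|_z\le2\lambda^j\|\alpha\|_z$ for $j\ge1$. Since $T^j$
maps distinct layers to distinct layers, we may assume that $\alpha$ is supported
on one layer $k$, with $k,k+j\in J$. Consider the family
\[
\beta=\sum_{l=0}^{j-1}\lambda^{-l}T^l\alpha+\tfrac12\lambda^{-j}WT^{j-1}\alpha ,
\]
which is supported on $J$. Strictly between layers $k$ and $k+j$, the vector
$\beta_i$ is an orthogonal projection of $(W\beta)_i/\lambda$. These layers
contribute zero to the sum below, and the induction hypothesis gives
\[
0\le\sum_iz_i\ip{\beta_i}{\beta_i-(W\beta)_i/\lambda}
=\|\alpha\|_z^2-\tfrac14\lambda^{-2j}\|WT^{j-1}\alpha\|_z^2 .
\]
The claim follows, because $\|T^j\alpha\|_z\le\|WT^{j-1}\alpha\|_z$.

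The correction $\eta$ vanishes before layer $k_0$, and its values from layer
$k_1$ onward do not enter \eqref{eq:key}. We may therefore restrict it to $J$.
There it solves $\eta=T\eta+\nu$, where
$\nu_i=(W\xi)_i\Pi_i\gamma-\xi_iF_i\gamma$. Lemma~\ref{lem:layer} gives
$\|\nu\|_z\le(3+\sqrt2)\|\xi\|_z$, so
\[
\|\eta\|_z\le\sum_{j<m}\|T^j\nu\|_z\le4m\|\nu\|_z\le18m\|\xi\|_z .
\]
By Lemma~\ref{lem:layer} and \eqref{eq:sizes}, the $B$ terms in \eqref{eq:key}
sum to at most $3(2+2\sqrt2\cdot18m)D(\xi)\le160m\,D(\xi)$. This completes the
induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rank}}

If $L^3\le d$, then $\Delta=L^2/d$, so $d>700L^2$. Lemma~\ref{lem:window} with
$m=L$ gives $N\le(1+160\Delta/L)D$.

If $L^3>d$, then $\Delta=Ld^{-2/3}>d^{-1/3}$, so $d^{1/3}>700$. Hence
$m=\lfloor d^{1/3}\rfloor$ satisfies $d\ge240m^2$. We use the standard
localization by a sine window. Let $\chi_j=\sin\frac{\pi j}{m+2}$ for
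$1\le j\le m+1$, and let $\chi_j=0$ for all other integers $j$. Then
$\sum_j\chi_j\chi_{j-1}=\cos\frac{\pi}{m+2}\sum_j\chi_j^2$. Given $\xi$, apply
Lemma~\ref{lem:window} to the vector with entries $\chi_{k(i)-l}\,\xi_i$, and sum
over $l\in\mathbb Z$. This yields
\[
\cos\tfrac{\pi}{m+2}\;N(\xi)\le(1+160m/d)\,D(\xi).
\]
From $\cos t\ge1-t^2/2$ we get $1/\cos\frac{\pi}{m+2}\le1+5/(m+1)^2$. Therefore
\[
N\le(1+160d^{-2/3})(1+5d^{-2/3})D\le(1+166\Delta/L)D .
\]

In both cases $\lambda=1+166\Delta/L$ is admissible. Bernoulli's inequality gives
$\theta=2\lambda^{-2L}-1\ge1-4L(\lambda-1)\ge1-700\Delta>0$.
Proposition~\ref{prop:rescale} now proves the theorem.

Under the hypotheses of the corollary, $U$ is a second-order point with $s=0$,
and $700\Delta\le\epsilon$. The first claim follows because $\sdp$ is
nonincreasing. For the second, put $t=(1-\epsilon)^2$. Mix an optimal SDP matrix,
with weight $t$, and the rank-one matrix of the activations at $\hat x$, with
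weight $1-t$. The mixture is feasible at radius $(1-\epsilon)\rho$. Thus
$f(U)\le t\,\sdp(\rho)+(1-t)\phi(0)$, and $1-t\le2\epsilon$. \qed

\section{Proof of the Lower Bounds}

Both examples have $\hat x=0$. If we set $y=0$ on the inputs, then stationarity
reads, for every neuron $j$,
\begin{equation}\label{eq:kkt}
(w_j-y_{j,1}-y_{j,2})e+z_j(U_j+\bar U_j)=\sum_iW_{ij}(z_iU_i-y_{i,2}e).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}: matching lower bound}

\paragraph{The network}
Put $d=r-1$, $K=L-1\ge2$ and $\rho=\sqrt{d+1}$. Let
\[
\epsilon=10^{-4}\min\{L/d,\ d^{-2/3}\},\qquad\beta=1-\sqrt\epsilon,\qquad
\iota=(1,\dots,1)/\sqrt d\in\R^d ,
\]
and let $\delta>0$ be small. The input consists of a scalar $c_0$ and a vector
$o_0=(o_0[0],\dots,o_0[d])$. Each layer $k=1,\dots,K$ has $2(d+1)$ neurons, which
we describe by orthonormal coordinates
$(c_k,m_k,o_k)\in\R\times\R^d\times\R^{d+1}$. The two \emph{main} neurons are
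$(c_k\pm o_k[0])/\sqrt2$, and have bias $-\delta$. The \emph{side} neurons are
$(m_k[j]\pm o_k[j])/\sqrt2$ for $1\le j\le d$, and have bias $-(1+\epsilon)^K$.

In these coordinates, and with $m_0=0$, the weights map layer $k-1$ to
\[
\check c_k=(1+\epsilon)c_{k-1}-\tfrac14\iota^Tm_{k-1},\qquad
\check m_k=\tfrac14\iota c_{k-1}+\beta(I-\iota\iota^T)m_{k-1},\qquad
\check o_k=o_{k-1},
\]
with the one exception that $\check m_K=0$. Layer $L$ has $4(d+1)$ neurons. Their
preactivations are $\frac12(\pm o_K[j]\pm c_K/\rho)-\delta$, for $0\le j\le d$
and all four choices of sign. Each has output weight $w_i=-2\omega$, where
$\omega=\sqrt{1/4+\delta^2}$.

\paragraph{The first-order point}
On layers $0,\dots,K$, let $u=0$. Let $V$ have the $\R^d$-valued coordinates
$c_k=0$, $m_k=0$, $o_k[0]=\e_1$, and $o_k[j]=\e_j$ for $j\ge1$. On layer $L$ we
then have $\|P_i\|=\omega$, and we set $U_i=(P_i+\omega e)/2$. This point is
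feasible, its ball constraint is active, and it satisfies \eqref{eq:npcq}. Its
value is $f(U)=-4\rho^2\omega(\omega-\delta)$, which tends to $-\rho^2$ as
$\delta\to0$.

Take $\mu=1/2$. On layers $1,\dots,K$, take $z_i=1$ and $y_{i,1}=-b_i>0$. On
layer $L$, take $z_i=2$. All other multipliers are zero. For $\xi\in\R^n$ with
coordinates $(c,m,o)$ on layers $0,\dots,K$, completing squares gives
\begin{equation}\label{eq:split}
Q(\xi)=2\sum_{k(i)=L}\bigl(\xi_i-\tfrac12(W\xi)_i\bigr)^2
+\tfrac12\sum_{k=1}^K\|o_k-o_{k-1}\|^2+Q_0(c,m),
\end{equation}
where
\[
Q_0(c,m)=\tfrac12c_0^2-\tfrac12c_K^2
+\sum_{k=1}^K\bigl[c_k(c_k-\check c_k)+\ip{m_k}{m_k-\check m_k}\bigr].
\]
Each column of $V$ has $(c,m)=0$ and makes every square in \eqref{eq:split}
vanish. Hence $\nabla_V\Lag_\rho(U)=0$. The $e$-component of \eqref{eq:kkt} also
holds. Indeed, its left side vanishes by the choice of $w$ and $y$. Its right
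side vanishes because $u=0$ before layer $L$, while the rows of $W$ in layer $L$
come in opposite pairs with equal $u_i$. So $U$ is a first-order point.

\begin{lemma}[Positive curvature]\label{lem:pd}
For each $1\le j\le d$, the form $Q_0$ is positive definite on the subspace
$\mathcal T_j=\{(c,m):\ m_k[j]=\check m_k[j]\text{ for }1\le k<K\}$.
\end{lemma}
\begin{proof}
For $k<K$, write $m_k=p_k\iota+m_k^\perp$ with $m_k^\perp\perp\iota$. Let
$c'_k=c_k-c_{k-1}$ for $1\le k\le K$. Then
\begin{align*}
Q_0={}&\tfrac12\|c'\|^2-\epsilon\sum_{k=1}^Kc_kc_{k-1}+\|m_K\|^2\\
&+\sum_{k=1}^{K-1}\Bigl[p_k^2+\tfrac14p_k(c_{k+1}-c_{k-1})
+\ip{m_k^\perp}{m_k^\perp-\beta m_{k-1}^\perp}\Bigr].
\end{align*}
We use $\frac14|p_kv|\le\frac12p_k^2+\frac1{32}v^2$ with $v=c_{k+1}-c_{k-1}$,
together with $\sum_k(c_{k+1}-c_{k-1})^2\le4\|c'\|^2$. We also use
$\ip{m_k^\perp}{m_{k-1}^\perp}\le\frac12\|m_k^\perp\|^2+\frac12\|m_{k-1}^\perp\|^2$
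and $\beta\ge\frac12$. The result is
\[
Q_0\ge\tfrac14\bigl(\|c'\|^2+\|p\|^2+\|m_{K-1}^\perp\|^2\bigr)
+\sqrt\epsilon\sum_{k<K}\|m_k^\perp\|^2+\|m_K\|^2-\epsilon\|c\|^2 .
\]
Suppose that $Q_0\le0$ at a nonzero point of $\mathcal T_j$. Then $c\ne0$, and we
normalize $\|c\|=1$. With $t_k=m_k^\perp[j]$, it follows that
\[
\|c'\|,\ \|p\|,\ |t_{K-1}|\le2\sqrt\epsilon,\qquad\|t\|\le\epsilon^{1/4}.
\]
Some $c_k^2$ is at most $1/L$, and any two of these squares differ by at most
$2\|c\|\|c'\|$. Hence $|c_k|\le L^{-1/2}+2\epsilon^{1/4}$ for all $k$.

Membership in $\mathcal T_j$ means that
$\frac14c_{k-1}=p_k+\sqrt d\,(t_k-\beta t_{k-1})$ for $1\le k<K$. Multiply by
$c_{k-1}$ and sum by parts. With $S=(\sum_{k=0}^{K-2}c_k^2)^{1/2}$, we get
\begin{align*}
\tfrac14S^2&=\sum_{k=1}^{K-1}p_kc_{k-1}
+\sqrt d\sum_{k=1}^{K-2}t_k(c_{k-1}-\beta c_k)+\sqrt d\,t_{K-1}c_{K-2}\\
&\le2\sqrt\epsilon+3\sqrt d\,\epsilon^{3/4}
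+2\sqrt{d\epsilon}\,(L^{-1/2}+2\epsilon^{1/4})\ \le\ 0.047 .
\end{align*}
Here we used $c_{k-1}-\beta c_k=\sqrt\epsilon\,c_k-c'_k$ and the choice of
$\epsilon$. Thus $S<1/2$. Both $|c_{K-1}|$ and $|c_K|$ are at most
$S+\sqrt2\|c'\|\le S+0.03$. This gives $1=\|c\|^2\le3(S+0.03)^2<1$, a
contradiction.
\end{proof}

\paragraph{Local minimality}
Let $U'=[u',V']$ be feasible, at a small distance $\eta$ from $U$. Let
$\sigma\ge0$ be the sum of the $u'_i$ over layers $1,\dots,K$. The implied
constants below depend only on the network. For $\delta\le1$, feasibility and
stationarity give
\[
f(U')-f(U)\ge\delta\sigma+Q(u'-u)+Q(V'-V).
\]
Every term of $Q(u'-u)$ is either a nonnegative multiple of a square or contains
a factor $u'_i$ from layers $1,\dots,K$. Hence $Q(u'-u)\ge-O(\eta\sigma)$.

Let $\Omega_j$ be the $(c,m)$ part of column $j$ of $V'$, and let
$\Omega=(\Omega_1,\dots,\Omega_d)$. By \eqref{eq:split}, we have
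$Q(V'-V)\ge\sum_jQ_0(\Omega_j)$. Subtract the two equations $h_i(U')=0$ of the
$j$-th side pair in layer $k$. In the $\R^d$-valued coordinates of $V'$, this
gives
\[
\ip{o_k[j]}{m_k[j]-\check m_k[j]}+\ip{m_k[j]}{o_k[j]-o_{k-1}[j]}=O(\sigma).
\]
Since $o_k[j]=\e_j+O(\eta)$ for every $k$, the distance from $\Omega_j$ to
$\mathcal T_j$ is $O(\sigma+\eta\|\Omega\|)$. By Lemma~\ref{lem:pd}, there is a
$\kappa>0$ such that, for small $\eta$,
\[
\sum_jQ_0(\Omega_j)\ge\kappa\|\Omega\|^2-O(\sigma^2+\eta^2\|\Omega\|^2)
\ge-O(\sigma^2).
\]
As $\sigma=O(\eta)$, we conclude that
$f(U')-f(U)\ge(\delta-O(\eta))\sigma\ge0$.

\paragraph{The attack}
Feed $c_0=\theta\rho$ and $o_0=0$ to the network. For small $\delta$, induction
shows that $m_k=0$, $o_k=0$, and $c_k=(1+\epsilon)c_{k-1}-\sqrt2\,\delta$. The
side neurons stay off because they receive at most
$c_{k-1}/(4\sqrt{2d})<(1+\epsilon)^K$. As $\delta\to0$, the margin tends to
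$-(1+\epsilon)^K\theta\rho^2$. Finally,
\[
K\log(1+\epsilon)\ge\tfrac23L\cdot0.99\,\epsilon>\Delta(L,d)/20000,
\]
so $(1+\epsilon)^K\theta>1$. For small enough $\delta$, the margin is therefore
below $f(U)$. \qed

\subsection{Proof of Proposition~\ref{prop:corner}: corners consume rank}

The inputs are $o_1,\dots,o_r$ and $c$. Let $\rho=\sqrt r$ and $M>1/\theta$, and
let all biases be zero. For each $j$, the first hidden layer has one pair of
neurons with preactivations $\pm(o_j+Mc)$, and one pair with preactivations
$\pm(o_j-Mc)$. Denote the sums of these pairs by $A_j^+$ and $A_j^-$. The second
layer has three neurons for each $j$. Their preactivations are $A_j^+$, $A_j^-$
and $A_j^+-A_j^-$, and their output weights are $-2$, $-1$ and $1$.

Define $U$ by $o_j=\e_j\in\R^r$ and $c=0$, with $U_i=(P_i+\|P_i\|e)/2$ at every
hidden neuron. Then $A_j^\pm=e$ and $f(U)=-3r$. The corners are exactly the $r$
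neurons of the third kind. The true input $o=0$, $c=\theta\rho$ has margin
$-3rM\theta\rho<f(U)$.

\paragraph{Local minimality}
At any feasible point, a hidden neuron satisfies $2U_i=P_i+(U_i+\bar U_i)$ and
$\|U_i+\bar U_i\|=\|P_i\|$. Hence $2u_i\le\ip e{P_i}+\|P_i\|$, and
$\|A_j^\pm\|\le R_j^\pm:=\|o_j\pm Mc\|$. With $\alpha^\pm=\ip e{A_j^\pm}$, the
contribution of index $j$ to $-f$ is at most
\begin{align*}
\alpha^++R_j^++R_j^--\max\{0,\alpha^+-\alpha^-\}
&\le R_j^++R_j^-+\min\{R_j^+,R_j^-\}\\
&=\tfrac32(R_j^++R_j^-)-\tfrac12|R_j^+-R_j^-| .
\end{align*}
Near $U$, we have $R_j^++R_j^-\le2\|o_j\|+O(\|c\|^2)$, and
\[
\sum_j|R_j^+-R_j^-|=\sum_j\frac{4M|\ip{o_j}{c}|}{R_j^++R_j^-}\ge M\|c\| .
\]
The ball constraint gives $\sum_j\|o_j\|\le r$. Therefore
$-f\le3r-\frac M2\|c\|+O(\|c\|^2)\le3r$ near $U$.

\paragraph{The second-order condition}
Take $\mu=3/2$, and $z_i=3/2$ on the first hidden layer. On the three kinds of
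second-layer neurons, take $z_i=2,1,0$. Take $y_{i,1}=y_{i,2}=1/2$ at the
corners, and $y=0$ elsewhere. Substitution verifies \eqref{eq:kkt}.

Along a tangent direction, the equalities of the first hidden layer read
$\ip e{\dot U_i}=\ip{U_i}{(W\dot U)_i}$. Summing over a pair gives
$\ip e{\dot A_j^\pm}=\ip{\e_j}{\dot o_j\pm M\dot c}$. The $j$-th corner forces
these two numbers to agree, so $\dot c=0$. A pair with directions $v,v'$ then
contributes
\[
\tfrac34\bigl(\|\dot A_j^\pm\|^2+\|v-v'-\dot o_j\|^2-\|\dot o_j\|^2\bigr)
\]
to $Q$. The input $o_j$ contributes $\frac32\|\dot o_j\|^2$, and the second layer
contributes at least $-\frac12\|\dot A_j^+\|^2-\frac14\|\dot A_j^-\|^2$. The total
is nonnegative for each $j$. \qed

\section{Proof of the Unconditional Guarantee}

In this appendix, $i$ ranges over the hidden neurons. For an $n\times n$ matrix
$\Sigma\succeq0$, let $\tr_0\Sigma$ be the trace of its input block. Define
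\[
\pi_i(\Sigma)=(W\Sigma W^T)_{ii},\qquad
\delta_i(\Sigma)=(W\Sigma)_{ii}-\Sigma_{ii},\qquad
\K=\{\Sigma\succeq0:\ \delta_i(\Sigma)\ge0\text{ for all }i\}.
\]
Then $h_i(U)=u_i\bar u_i-\delta_i(VV^T)$, and
\begin{equation}\label{eq:sector}
4\delta_i(\Xi\Xi^T)=\|(W\Xi)_i\|^2-\|(2\Xi-W\Xi)_i\|^2 .
\end{equation}
Appending columns with Gram matrix $\Sigma$ to $V$ leaves $u$ unchanged. It
lowers $h_i$ by $\delta_i(\Sigma)$, and it raises $g$ by $\tr_0\Sigma$.

\begin{lemma}[Creating slack]\label{lem:slack}
The following statements hold.
\begin{enumerate}
\item[(a)] For each $i$, there is a $\Sigma^i\in\K$ with $\tr_0\Sigma^i=1$ and
$\pi_i(\Sigma^i)=4\delta_i(\Sigma^i)=a_i^2$.
\item[(b)] Every $\Sigma\in\K$ satisfies
$\sum_i\pi_i(\Sigma)/a_i^2\le\Pa^2\tr_0\Sigma$.
\item[(c)] Let $\Sigma\in\K$ and $0<\kappa\le1/(8L)$. There is a $\Sigma'\in\K$
with $\tr_0\Sigma'\le8L\kappa\tr_0\Sigma$ and
$\delta_i(\Sigma')\ge\kappa\,\pi_i(\Sigma+\Sigma')$ for all $i$.
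\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose a path that attains $a_i$. Let $\xi$ be $1$ at its input and zero off
the path. Along the path, let $\xi_j=(W\xi)_j$, except that
$\xi_i=\frac12(W\xi)_i$. Take $\Sigma^i=\xi\xi^T$.

(b) If $\Sigma=\Xi\Xi^T\in\K$, then
$\|\Xi_i\|\le\|(W\Xi)_i\|\le\sum_j|W_{ij}|\|\Xi_j\|$. By induction,
$\|(W\Xi)_i\|$ is at most $a_i\sqrt{\tr_0\Sigma}$ times the number of paths from
an input to $i$. Square and sum over $i$.

(c) Let $J_k$ be the linear map that keeps $\xi$ on the layers before $k$,
replaces it by $\frac12W\xi$ on layer $k$, and sets it to zero afterwards. Put
$T\Sigma=\sum_{k=1}^LJ_k\Sigma J_k^T$. The number $\delta_i(J_k\Sigma J_k^T)$
equals $\delta_i(\Sigma)$, $\frac14\pi_i(\Sigma)$ or $0$, according as $k(i)$ is
less than, equal to or greater than $k$. So $T$ maps $\K$ into itself, and on
$\K$ it satisfies $\delta_i(T\Sigma)\ge\frac14\pi_i(\Sigma)$ and
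$\tr_0T\Sigma=L\tr_0\Sigma$. Take $\Sigma'=\sum_{j\ge1}(4\kappa T)^j\Sigma$. The
series converges, because $4\kappa L\le\frac12$ and the proof of (b) bounds every
element of $\K$ by a multiple of its input trace. Summing the geometric series
gives the trace bound. The identity $\Sigma'=4\kappa T(\Sigma+\Sigma')$ gives the
other claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $U=[u,V]$ be feasible for \eqref{eq:sbm}, and define
\[
\Sigma^+=VV^T+\sum_i4a_i^{-2}\max\{h_i(U),0\}\,\Sigma^i .
\]
Let $U^+=[u,V^+]$, where $V^+(V^+)^T=\Sigma^+$. Then $h_i(U^+)\le0$. Since
$\psi(h,C)\ge\max\{h,0\}$, we also have $g(U^+)\le\Phi(U)\le\rho^2$. Appending
the columns $\sqrt{-h_i(U^+)}\,\e_i$ makes every $h_i$ zero and does not change
$g$. Hence $f(U)\ge\sdp(\rho)$.

Now suppose that $f(U)>\sdp((1-\epsilon)\rho)$. We construct a feasible path of
strict descent, so that $U$ is not a local minimum.

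\emph{The path.}
Let $U^*=[u^*,V^*]$, of any rank, be feasible for \eqref{eq:bm} at radius
$(1-\epsilon)\rho$, with $f(U^*)<f(U)$. Put $v=u^*-u$ and
\[
\Sigma=vv^T+V^*(V^*)^T+\Sigma^++\frac{\rho^2}{n}\sum_i\Sigma^i .
\]
This matrix lies in $\K$, because
\[
\delta_i(\Sigma)\ge-(u_i^*-u_i)(\bar u_i^*-\bar u_i)+u_i^*\bar u_i^*+u_i\bar u_i
=u_i^*\bar u_i+u_i\bar u_i^*\ge0 .
\]
Also, $\tr_0\Sigma\le2g(U^*)+2g(U^+)+\rho^2\le5\rho^2$. Take $\Sigma'$ from
Lemma~\ref{lem:slack}(c) with $\kappa=\epsilon/(50L)$, and set
$\Lambda_i=\pi_i(\Sigma+\Sigma')$. By parts (b) and (c) of the lemma,
\begin{equation}\label{eq:budget}
\tr_0\Sigma'\le0.8\epsilon\rho^2,\qquad\delta_i(\Sigma')\ge\kappa\Lambda_i,\qquad
\sum_i\Lambda_i/a_i^2\le6\Pa^2\rho^2 .
\end{equation}
Let $d=r-1$, so that $d\ge q/\kappa$, and let $\Gamma=vv^T+V^*(V^*)^T+\Sigma'$.
Draw $\dot V\in\R^{n\times d}$ with independent centered Gaussian columns of
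covariance $\Gamma/d$. Consider
\[
u(t)=u+t^2v,\qquad V(t)=\sqrt{1-t^2}\,V+t\dot V .
\]
For $0<t\le1$, this path keeps the linear constraints and strictly lowers $f$.
If $\Phi(U)<\rho^2$, we are done by continuity. Otherwise, write
$\Phi(U(t))=\rho^2+t\Phi_1+t^2\Phi_2+O(t^3)$. Replacing $\dot V$ by $-\dot V$
negates $\Phi_1$ and preserves $\Phi_2$. It therefore suffices to prove
$\E\Phi_2<0$, since some realization then has $\Phi_1\le0$ and $\Phi_2<0$.

\emph{The expansion.}
Fix $i$, and write $h,C,\Lambda$ for $h_i(U),C_i(U),\Lambda_i$. For $h$, $C$ and
$g$, the superscripts $(1)$ and $(2)$ denote the coefficients of $t$ and $t^2$
along the path. The expected $t^2$ coefficient of $V(t)V(t)^T$ is $\Gamma-VV^T$.
Hence
\begin{equation}\label{eq:means}
\begin{gathered}
g(U)+\E g^{(2)}=g(U^*)+\tr_0\Sigma',\qquad
h+\E h^{(2)}=-\delta_i(\Sigma')\le-\kappa\Lambda,\\
C+\E C^{(2)}=\pi_i(\Gamma)+\rho^2a_i^2/n\le\Lambda .
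\end{gathered}
\end{equation}
Put $\tau=h/C$ and $\sigma=1/(1+\exp(-q\tau))$. The function $\psi$ is convex and
positively homogeneous. Its partial derivatives are $\psi_h=\sigma$ and
$\psi_C=\psi/C-\tau\sigma\ge0$. Its $t^2$ coefficient along the path is
\[
\psi^{(2)}=\sigma h^{(2)}+\psi_CC^{(2)}
+\frac{q\sigma(1-\sigma)}{2C}\bigl(h^{(1)}-\tau C^{(1)}\bigr)^2 .
\]

To bound the last term, let $\alpha=(2V-WV)_i$ and $\beta=(WV)_i$. Define
$\dot\alpha,\dot\beta$ from $\dot V$ in the same way. By \eqref{eq:sector},
\[
h^{(1)}-\tau C^{(1)}=\tfrac12\ip{\alpha}{\dot\alpha}
-\tfrac12(1+4\tau)\ip{\beta}{\dot\beta}.
\]
We have $\|\beta\|^2\le C$. Since $u_i\bar u_i\ge0$, we also have
$\|\alpha\|^2\le\|\beta\|^2+4h\le(1+4\tau)C$, and in particular $1+4\tau\ge0$.
The vectors $\dot\alpha$ and $\dot\beta$ are isotropic. Their mean squared norms
are at most $\Lambda$, by \eqref{eq:sector} and
$\Gamma\preceq\Sigma+\Sigma'\in\K$. With $\nu=\max\{1,1+4\tau\}$, it follows that
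\[
\E\bigl(h^{(1)}-\tau C^{(1)}\bigr)^2\le\nu^2C\Lambda/d .
\]
Moreover, $(1-\sigma)\nu^2\le1$. This is clear for $\tau\le0$. For $\tau>0$, it
follows from $1-\sigma\le\exp(-q\tau)$ and $q\ge8$. The last term of $\psi^{(2)}$
thus has mean at most $\sigma q\Lambda/(2d)\le\sigma\kappa\Lambda/2$.

Euler's identity gives $\psi=\sigma h+\psi_CC$. By \eqref{eq:means}, and then by
convexity and homogeneity,
\[
\psi+\E\psi^{(2)}\le\sigma\cdot(-\kappa\Lambda/2)+\psi_C\Lambda
\le\psi(-\kappa\Lambda/2,\Lambda)\le\frac\Lambda q\exp(-q\kappa/2)
=\frac{\Lambda}{4q\Pa^2}.
\]
Finally, sum over $i$, and use \eqref{eq:budget} together with
$q\ge100/\epsilon$. We obtain
\[
\rho^2+\E\Phi_2\le\bigl[(1-\epsilon)^2+0.8\epsilon+6/q\bigr]\rho^2
\le(1-0.14\epsilon)\rho^2 .
\]
Hence $\E\Phi_2<0$, as required.
\end{proof}

\end{document}
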